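# Strict Feasibility and Solution Sets of Quadratic Complementarity Problems with $P_0\cap Q_0$ Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear complementarity problem with a $P_0\cap Q_0$ matrix, such as a positive semidefinite or row sufficient one, is solvable whenever it is feasible. We show how this property passes from the linearizations of a quadratic complementarity problem to the problem itself. If the Jacobian is a $P_0\cap Q_0$ matrix at every point of the nonnegative orthant, then the solution set is nonempty and compact if and only if the problem is strictly feasible, and it is then contractible. No $R_0$, copositivity, monotonicity or growth assumption is needed. The statement is false for cubic mappings, and strict feasibility cannot be weakened to feasibility. The proof applies to every smooth mapping whose Jacobians lie in a polyhedron of $P_0\cap Q_0$ matrices, and it rests on a characterization of this matrix class by a single sign condition. For monotone quadratic problems that are merely feasible, we prove that the complementarity gap attains its minimum.

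**Keywords** Quadratic complementarity problem · Strict feasibility · $Q_0$ matrix · Sufficient matrix · Frank–Wolfe theorem

**Mathematics Subject Classification** 90C33 · 15B48 · 54C65

## 1 Introduction

A central fact about *linear complementarity problems* (LCPs) is that, for large classes of matrices, feasibility implies solvability [1]. Matrices with this property are called $Q_0$ matrices. Those that also have nonnegative principal minors form the class $P_0\cap Q_0$, which Aganagić and Cottle [2] characterized constructively. It contains the positive semidefinite matrices, the row sufficient matrices of Cottle, Pang and Venkateswaran [3], and the singular and nonsingular M-matrices.

For *nonlinear complementarity problems* (NCPs), a condition on each individual Jacobian is usually not enough, because approximate solutions may escape to infinity. Existence theorems therefore use global or uniform hypotheses [4]. Strict feasibility implies solvability for monotone and pseudomonotone mappings [5, 6]. It also does so for $P_*(\kappa)$ mappings and their relatives [7, 8], where one constant $\kappa$ must serve for all pairs of points. Z-functions are handled by order arguments [9], and the classical Jacobian criteria bound the principal minors uniformly [10]. For polynomial mappings, the usual assumptions are $R_0$ or copositivity conditions [11–13].

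Wang, Hu and Huang [14] proposed *quadratic complementarity problems* (QCPs) as the link between these two theories. They showed that a feasible QCP is solvable when its Jacobians are positive semidefinite, its tensor is $R_0$, and a constraint qualification holds. They also gave a copositivity condition for a nonempty compact solution set. Their work raises a basic question: does a QCP inherit solvability from its linearizations, with no condition at infinity?

This article answers the question for the whole class $P_0\cap Q_0$. If every Jacobian on the nonnegative orthant belongs to this class, then the QCP has a nonempty compact solution set exactly when it is strictly feasible. To our knowledge, this is new even for sufficient Jacobians. Degree two is the exact limit, since the statement fails for a cubic mapping in two variables. The result complements the copositivity theorems, which allow Jacobians outside $P_0$.

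The proof studies preimages of half-spaces under the normal map. Preimages of hyperplanes have been used for the global inversion of local diffeomorphisms by Nollet and Xavier [15] and by Balreira [16]. Here the normal map need not be smooth, locally injective or surjective.

Notation and a selection lemma are given in Sect. 2. A sign condition for $P_0\cap Q_0$ matrices is derived in Sect. 3. The main theorem is proved in Sect. 4, first for NCPs whose Jacobians lie in a polyhedron of such matrices, and examples there show the role of its hypotheses. In Sect. 5, the $R_0$ assumption is removed from the Frank–Wolfe-type theorem of [14] for monotone QCPs. Some remarks close the article.

## 2 Preliminaries

Let $[n]:=\{1,\dots,n\}$. The unit vectors are $e_1,\dots,e_n$. We put $e_\beta:=\sum_{i\in\beta}e_i$ for $\beta\subseteq[n]$, and $e:=e_{[n]}$. The complement of $\beta$ is $\bar\beta$, and $u_\beta$ denotes a subvector of $u\in\mathbb R^n$. We write $u^+:=\max\{u,0\}$, $u^-:=\max\{-u,0\}$ and

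$$\operatorname{pos}(u):=\{i:u_i>0\},\qquad \operatorname{neg}(u):=\{i:u_i<0\}.$$

Polyhedra are closed and convex, and they may be unbounded. Positive semidefinite matrices need not be symmetric.

Throughout, $F$ is a continuously differentiable mapping from a neighborhood of $\mathbb R^n_+$ to $\mathbb R^n$, with Jacobian $\nabla F$. The NCP asks for $x$ such that

$$x\ge0,\qquad F(x)\ge0,\qquad x^\top F(x)=0. \tag{1}$$

Its solution set is $\operatorname{SOL}(F)$. It is *feasible* if $F(x)\ge0$ for some $x\ge0$, and *strictly feasible* if $F(x)>0$ for some $x\ge0$.

The QCP is the case $F(x)=\mathcal Ax^2+Bx+c$, where $(\mathcal Ax^2)_i=\sum_{j,k}a_{ijk}x_jx_k$ and, without loss of generality, $a_{ijk}=a_{ikj}$. With $D_j:=[a_{ijk}]_{i,k=1}^n$, we have

$$\nabla F(x)=B+2\sum_{j=1}^nx_jD_j. \tag{2}$$

A matrix $M$ is in $Q_0$ if the LCP with $F(x)=Mx+q$ is solvable for every $q$ for which it is feasible. It is in $Q$ if this LCP is solvable for every $q$. For any $M$, the vectors $q$ with a solvable LCP form a finite union of polyhedral cones, hence a closed set.

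A matrix is in $P_0$ if its principal minors are nonnegative. Equivalently, every $v\ne0$ has an index $i$ with $v_i\ne0$ and $v_i(Mv)_i\ge0$ [1, Theorem 3.4.2]. Thus, for $M\in P_0$ and $\varepsilon>0$,

$$v_i\big((M+\varepsilon I)v\big)_i\le0\ \text{ for all } i\quad\Longrightarrow\quad v=0. \tag{3}$$

A matrix is *row sufficient* if the inequalities $u_i(M^\top u)_i\le0$, $i\in[n]$, can hold simultaneously only as equalities.

The *normal map* of (1) is

$$N(z):=F(z^+)-z^-,\qquad z\in\mathbb R^n.$$

The map $z\mapsto z^+$ is a homeomorphism from $N^{-1}(0)$ onto $\operatorname{SOL}(F)$, with inverse $x\mapsto x-F(x)$.

We call an open subset of $\mathbb R^n$ *weakly contractible* if it is nonempty and each of its compact subsets can be contracted to a point within it. The next lemma is known in topology; see [17] and [18, Lemma 2.2]. We include a proof for completeness.

**Lemma 2.1** *Let $\Pi'\subseteq\Pi$ be finite unions of polytopes. Let $E$ be an open subset of $\Pi\times\mathbb R^n$ whose fibers $E_u:=\{z:(u,z)\in E\}$ are all weakly contractible. Then every continuous map $s:\Pi'\to\mathbb R^n$ with $s(u)\in E_u$ extends to such a map on $\Pi$.*

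*Proof* Triangulate the pair and treat the simplices in order of dimension. It then suffices to prove the case $m=0$ of the following claim, in which $\Pi=[0,1]^k$. Call a map on a subset of $[0,1]^k\times[0,1]^m$ *admissible* if it is continuous and its value at $(u,v)$ lies in $E_u$. The claim is that every admissible map $s$ on the boundary of this cube has an admissible extension to the cube.

We use induction on $k$, for all $m$ at once. The case $k=0$ follows from weak contractibility. For $k>0$, write the cube as $[0,1]\times R$, and let $\bar s$ be any continuous extension of $s$. Let $V$ be the space of continuous maps $R\to\mathbb R^n$ that vanish on $\partial R$, with the supremum norm. The set

$$W:=\{(t,g)\in[0,1]\times V:\ \bar s(t,\cdot)+g\text{ is admissible on }\{t\}\times R\}$$

is open and contains $(0,0)$ and $(1,0)$. The induction hypothesis for $m$ and for $m+1$ shows that its fibers are nonempty and path connected.

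By compactness, there are $0=t_0<\dots<t_l=1$ and $g_1,\dots,g_l\in V$, with $g_1=g_l=0$, such that $[t_{j-1},t_j]\times\{g_j\}\subseteq W$. A path from $g_j$ to $g_{j+1}$ in the fiber over $t_j$ is compact, so it lies in all nearby fibers. Traversing these paths in short intervals around the $t_j$ gives a continuous $g(t)$ with $(t,g(t))\in W$ and $g(0)=g(1)=0$. Then $\bar s(t,\cdot)+g(t)$ is the required extension. □

## 3 A Sign Condition for $P_0\cap Q_0$ Matrices

**Definition 3.1** (*Obstruction vector*) A vector $u$ is an *obstruction vector* of $M\in\mathbb R^{n\times n}$ if

$$\operatorname{pos}(u)=\operatorname{neg}(M^\top u)\ne\emptyset.$$

Such a vector satisfies $u_i(M^\top u)_i\le0$ for all $i$, with at least one strict inequality. So a row sufficient matrix has none. To prove the same for every $P_0\cap Q_0$ matrix, we show that complementarity conditions can be replaced by linear equations, one at a time, without losing the $Q_0$ property.

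**Lemma 3.1** *Let $M\in P_0\cap Q_0$ and $\beta\subseteq[n]$, and let $d_i>0$ for $i\in\beta$. Put*

$$\phi_i(s,t):=d_is+t\quad(i\in\beta),\qquad \phi_i(s,t):=\min\{s,t\}\quad(i\notin\beta).$$

*For any $q\in\mathbb R^n$, if the system*

$$w=Mx+q,\qquad \phi_i(x_i,w_i)\ge0\quad(i\in[n]) \tag{4}$$

*has a solution $(x,w)\in\mathbb R^{2n}$, then it has one with $\phi_i(x_i,w_i)=0$ for all $i$.*

*Proof* We use induction on $|\beta|$. The case $\beta=\emptyset$ is the definition of $Q_0$. Otherwise, fix $k\in\beta$.

We first reduce to generic $q$. Call a subspace $L\subseteq\mathbb R^{2n}$ a *pattern* if it is defined by the equations $d_ix_i+w_i=0$ for $i\in\beta\setminus\{k\}$, together with one or both of $x_i=0$ and $w_i=0$ for each $i\notin\beta$. There are finitely many patterns. The set of $q$ for which the desired solution exists is a finite union of polyhedral cones, so it is closed. Also, (4) remains solvable when $q$ increases. We may therefore assume that $q$ avoids every proper subspace of $\mathbb R^n$ that is the image of a pattern under $(x,w)\mapsto w-Mx$.

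Define

$$X:=\{(x,w):w=Mx+q,\ \phi_i(x_i,w_i)=0\text{ for }i\ne k\},\qquad Y:=\{(x_k,w_k):(x,w)\in X\}.$$

The set $Y\subseteq\mathbb R^2$ is a finite union of polyhedra. It has two properties.

(i) *Suppose that $w=Mx+q$, that $\phi_i(x_i,w_i)\ge0$ for $i\ne k$, and that $a\in\mathbb R^2$ satisfies $a\le(x_k,w_k)$. Then some $y\in Y$ has $\min\{y_1-a_1,y_2-a_2\}=0$.*

This is the induction hypothesis for $\beta\setminus\{k\}$, applied to the variables $x-a_1e_k$ and $w-a_2e_k$ and the constant vector $q+a_1Me_k-a_2e_k$.

(ii) *Any two points of $Y$ are comparable in the componentwise order.*

To see this, take $(x,w)\in X$ and the smallest pattern $L$ containing it. By the choice of $q$, the map $(x,w)\mapsto w-Mx$ sends $L$ onto $\mathbb R^n$. Hence, as $\varepsilon\downarrow0$, there are points $(x^\varepsilon,w^\varepsilon)\in L$ that converge to $(x,w)$ and satisfy $w^\varepsilon=(M+\varepsilon I)x^\varepsilon+q$. Positive entries stay positive, so $\phi_i(x_i^\varepsilon,w_i^\varepsilon)=0$ for $i\ne k$ and small $\varepsilon$.

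Suppose that two points of $X$ have incomparable images in $Y$. Perturb both in this way, and let $v$ be the difference of the perturbed $x$-components. For small $\varepsilon$, we have $v_k((M+\varepsilon I)v)_k<0$. For $i\ne k$, the zero set of $\phi_i$ is a nonincreasing curve, so $v_i((M+\varepsilon I)v)_i\le0$. This contradicts (3) and proves (ii).

Apply (i) to a solution of (4), with $a=(x_k,w_k)$. It shows that $\{y\in Y:\phi_k(y)\ge0\}$ is nonempty. The linear function $\phi_k$ attains its minimum over this finite union of polyhedra at some point $p$.

Suppose that $\phi_k(p)>0$. For $\eta>0$, property (i) gives $y\in Y$ with $y\ge p-(\eta,\eta)$ and $y\not\ge p$. By (ii), $y\le p$. For small $\eta$, it follows that $0\le\phi_k(y)<\phi_k(p)$, which is impossible. Thus $\phi_k(p)=0$, and any point of $X$ over $p$ is the desired solution. □

**Proposition 3.1** *Let $M\in\mathbb R^{n\times n}$.*

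(a) *If $M\in P_0\cap Q_0$, then $M$ has no obstruction vector.*

(b) *If $M$ has no obstruction vector, then $M\in P_0$.*

*Proof* (a) Suppose that $u$ is an obstruction vector. Let $\beta:=\operatorname{pos}(u)$, $g:=M^\top u$, and $d_i:=-g_i/u_i>0$ for $i\in\beta$. For $q=e_\beta$, the pair $(0,q)$ solves (4). Take the solution $(x,w)$ given by Lemma 3.1. For $i\notin\beta$, we have $u_i\le0$, $g_i\ge0$ and $x_i,w_i\ge0$. Hence

$$0<u^\top q=u^\top w-g^\top x=\sum_{i\in\beta}u_i(d_ix_i+w_i)+\sum_{i\notin\beta}(u_iw_i-g_ix_i)\le0,$$

a contradiction.

(b) If $M\notin P_0$, then $M^\top\notin P_0$. So there is $u\ne0$ with $u_i(M^\top u)_i<0$ whenever $u_i\ne0$. Choose such a vector with $|\operatorname{pos}(u)|$ maximal. Since $u$ may be replaced by $-u$, the set $\operatorname{pos}(u)$ is nonempty, and it is contained in $\operatorname{neg}(M^\top u)$. If $j\in\operatorname{neg}(M^\top u)\setminus\operatorname{pos}(u)$, then $u_j=0$, and $u+\varepsilon e_j$ contradicts maximality for small $\varepsilon>0$. Thus $u$ is an obstruction vector. □

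The converse of (a) will be obtained in Corollary 4.1.

## 4 Nonemptiness and Compactness

### 4.1 Preimages of Half-Spaces

In this subsection, $\mathbb M\subseteq\mathbb R^{n\times n}$ is a polyhedron that contains $\nabla F(x)$ for every $x\ge0$. Averaging the Jacobian along a segment gives, for all $x,y\ge0$,

$$F(y)-F(x)=M(y-x)\quad\text{for some }M\in\mathbb M. \tag{5}$$

The first step turns a sign condition on individual matrices into one direction that works for all of them.

**Lemma 4.1** *Let $u\in\mathbb R^n$ and $\beta:=\operatorname{pos}(u)$. Suppose that $\operatorname{neg}(M^\top u)\ne\beta$ for every $M\in\mathbb M$. Then there are $h\in\mathbb R^n$ and $\delta\ge0$, with $(h_\beta,\delta)\ne0$, such that*

$$h_\beta\le0,\qquad h_{\bar\beta}\ge0,\qquad u^\top Mh\le-\delta\quad\text{for all }M\in\mathbb M. \tag{6}$$

*Proof* The set $\{M^\top u:M\in\mathbb M\}$ is a polyhedron, say $\{g:Rg\le b\}$. By hypothesis, the system

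$$Rg\le b,\qquad -g_{\bar\beta}\le0,\qquad g_\beta<0$$

has no solution. Motzkin's transposition theorem [19, Corollary 7.1k] gives nonnegative multipliers $y,s,r$, with $s$ supported on $\bar\beta$ and $r$ on $\beta$, such that

$$R^\top y-s+r=0,\qquad b^\top y\le0,\qquad (r,b^\top y)\ne0.$$

Take $h:=s-r=R^\top y$ and $\delta:=-b^\top y$. Then $h^\top g=y^\top Rg\le-\delta$ whenever $Rg\le b$. □

**Lemma 4.2** *Under the hypothesis of Lemma 4.1, the open set $E_u:=\{z:u^\top N(z)<0\}$ is weakly contractible.*

*Proof* Put $f(z):=u^\top N(z)=u^\top F(z^+)-u^\top z^-$, and take $h$ and $\delta$ from Lemma 4.1. By (5) and (6),

$$u^\top F(x+th)\le u^\top F(x)-\delta t\qquad\text{if } t\ge0,\ x\ge0,\ x+th\ge0. \tag{7}$$

Let $K\subseteq E_u$ be compact. We deform it within $E_u$ in several steps, and denote each image again by $K$.

Since $u_{\bar\beta}\le0$, shrinking the negative entries of $z_{\bar\beta}$ to zero does not increase $f$. We may therefore assume that $K$ lies in the convex set $Z:=\{z:z_{\bar\beta}\ge0\}$.

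Suppose first that $h_\beta=0$. Then $\delta>0$, and (7) gives $f(z+th)\le f(z)-\delta t$ for $z\in Z$ and $t\ge0$. In particular, $E_u\ne\emptyset$. Translate $K$ along $h$ until its convex hull lies in $E_u$, and then contract it linearly.

Suppose next that $\gamma:=\{i\in\beta:h_i<0\}$ is nonempty. Define the continuous function

$$\tau(z):=\min_{i\in\gamma}\frac{z_i^+}{|h_i|}.$$

For $z\in Z$ and $0\le t\le\tau(z)$, we have $(z+th)^+=z^++th$ and $(z+th)^-=z^-$. By (7), moving $z$ to $z+\tau(z)h$ does not increase $f$. After this move, every point of $K$ has a nonpositive entry with index in $\beta$. A small translation along $-e_\beta$ then carries $K$, within $E_u$, into

$$Z':=\{z\in Z:\ z_i<0\text{ for some }i\in\beta\}.$$

The set $Z'$ is star-shaped about $-e_\beta$. Let $\widehat K$ be the union of the segments from $-e_\beta$ to the points of $K$. It is a compact subset of $Z'$, so $u^\top z^-$ has a positive lower bound on it. For $T\ge1$ and $z\in Z'$, the map $\sigma_T(z):=z^+-Tz^-$ satisfies

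$$f(\sigma_T(z))=u^\top F(z^+)-T\,u^\top z^-\le f(z).$$

This shows that $E_u\ne\emptyset$, and that $\sigma_T(\widehat K)\subseteq E_u$ for large $T$. The maps $\sigma_t$, $1\le t\le T$, deform $K$ within $E_u$ into the contractible set $\sigma_T(\widehat K)$. □

**Proposition 4.1** *Suppose that no member of $\mathbb M$ has an obstruction vector. Suppose also that (1) is strictly feasible, or that $\mathbb M\subseteq Q$. Then there are a compact set $C\subseteq\mathbb R^n$ and $\rho>0$ such that every continuous map $\widetilde N:\mathbb R^n\to\mathbb R^n$ with $\|\widetilde N-N\|\le\rho$ on $C$ has a zero in $C$. In particular, (1) is solvable.*

*Proof* Let $\Sigma$ be the boundary of $[-1,1]^n$. We construct a continuous map $s:\Sigma\to\mathbb R^n$ such that

$$u^\top N(s(u))<0\quad\text{for all }u\in\Sigma. \tag{8}$$

Suppose that $\bar x\ge0$ and $F(\bar x)>0$. Choose $\eta\in(0,1)$ with $\eta\,e^\top F(\bar x)<\min_iF_i(\bar x)$. If $u\in\Sigma$ and $\max_iu_i\le\eta$, then some entry of $u$ equals $-1$. Hence $u^\top N(\bar x)=u^\top F(\bar x)<0$, and we set $s(u):=\bar x$. Let

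$$\Pi:=\{u\in\Sigma:\max_iu_i\ge\eta\},\qquad \Pi':=\{u\in\Sigma:\max_iu_i=\eta\}.$$

Every $u\in\Pi$ has a positive entry and is not an obstruction vector of any member of $\mathbb M$. So Lemma 4.2 applies to it, and Lemma 2.1 extends $s$ from $\Pi'$ to $\Pi$. This gives (8).

Suppose instead that $\mathbb M\subseteq Q$. If $0\ne u\le0$ and $M^\top u\ge0$, then $Mx-e\ge0$ has no solution $x\ge0$, so $M\notin Q$. Thus Lemma 4.2 applies to every $u\in\Sigma$. Lemma 2.1, with $\Pi=\Sigma$ and $\Pi'=\emptyset$, again gives (8).

Extend $s$ to the cube by $s(tu):=t\,s(u)$ for $0\le t\le1$, and let $C:=s([-1,1]^n)$. By compactness, there is $\rho>0$ such that (8) remains true for every $\widetilde N$ as in the statement. If $\widetilde N$ had no zero in $C$, Brouwer's theorem would give a fixed point $u\in\Sigma$ of

$$u\mapsto\frac{\widetilde N(s(u))}{\|\widetilde N(s(u))\|_\infty}.$$

At that point $u^\top\widetilde N(s(u))>0$, a contradiction. □

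**Corollary 4.1** (*Sign characterization*) *A matrix belongs to $P_0\cap Q_0$ if and only if it has no obstruction vector.*

*Proof* In view of Proposition 3.1, it remains to show that a matrix $M$ without obstruction vectors is in $Q_0$. Suppose that the LCP for $q$ is feasible. Then the LCP for $q+te$ is strictly feasible for every $t>0$, and it is solvable by Proposition 4.1 with $\mathbb M=\{M\}$. The solvable constant vectors form a closed set, so we may let $t\downarrow0$. □

### 4.2 Compact Solution Sets

Given Proposition 4.1, the remaining steps use known techniques for limits of injective maps; see Browder and Gupta [20], Gowda and Sznajder [21], and Ravindran and Gowda [22]. In particular, the implication from (b) to (a) below is known for $P_0$-functions (cf. [8]).

**Theorem 4.1** *Suppose that all Jacobians $\nabla F(x)$, $x\ge0$, lie in a polyhedron $\mathbb M\subseteq P_0\cap Q_0$. Then the following statements are equivalent:*

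(a) *Problem (1) is strictly feasible.*

(b) *The set $\operatorname{SOL}(F)$ is nonempty and compact.*

*When they hold, $\operatorname{SOL}(F)$ is connected, and it is contractible if $F$ is polynomial. If $\mathbb M\subseteq P_0\cap Q$, then they always hold.*

*Proof* We first note that $N_\varepsilon(z):=N(z)+\varepsilon z^+$ is injective for $\varepsilon>0$. Indeed, let $N_\varepsilon(z)=N_\varepsilon(y)$ and $v:=z^+-y^+$. By (5), $(M+\varepsilon I)v=z^--y^-$ for some $M\in\mathbb M$. Since $v_i(z_i^--y_i^-)\le0$ for all $i$, (3) gives $v=0$. Hence $z=y$. Put $S:=N^{-1}(0)$.

Assume (a), or assume $\mathbb M\subseteq Q$. By Proposition 3.1, we may take $C$ and $\rho$ from Proposition 4.1, and $S\ne\emptyset$. Let $\|N(z)\|<\rho$. For small $\varepsilon$, the map $N_\varepsilon(\cdot)-N_\varepsilon(z)$ is within $\rho$ of $N$ on $C$, so it has a zero in $C$. Its only zero is $z$. Therefore

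$$\{z:\|N(z)\|<\rho\}\subseteq C, \tag{9}$$

and (b) follows.

Let $\Omega$ be any open neighborhood of $S$. By (9), there is $r\in(0,\rho/2)$ with $\{z:\|N(z)\|\le2r\}\subseteq\Omega$. Choose $\varepsilon>0$ such that $\|N_\varepsilon-N\|\le r$ on $C$, and put

$$\Delta:=\{z\in C:\|N_\varepsilon(z)\|\le r\}.$$

Then $S\subseteq\Delta\subseteq\Omega$. For $\|y\|\le r$, the map $N_\varepsilon-y$ has a zero in $C$. Thus $N_\varepsilon$ is a continuous bijection from the compact set $\Delta$ onto a closed ball, and $\Delta$ is contractible. As $\Omega$ was arbitrary, $S$ is connected. If $F$ is polynomial, then $S$ is compact and semialgebraic, so it is a retract of some open neighborhood $\Omega$ [23]. It is then a retract of $\Delta$, and hence contractible.

Conversely, assume (b). Take $z_0\in S$ and an open ball $\Omega\supseteq S$. The injective map $N_\varepsilon-N_\varepsilon(z_0)$ has degree $\pm1$ at zero on $\Omega$. For small $\varepsilon$, this is also the degree of $N$. Hence $N(z)=te$ has a solution for small $t>0$, and $F(z^+)=z^-+te>0$. This proves (a). □

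For a polyhedron of $P_0$ matrices, the hypothesis $\mathbb M\subseteq Q_0$ is also necessary if (a) is to imply (b) for all such $F$. Indeed, if $M\in\mathbb M\setminus Q_0$, then some feasible LCP with matrix $M$ is unsolvable. By closedness, so is a nearby strictly feasible one.

For a quadratic mapping, the Jacobians themselves form a polyhedron, and the hypothesis becomes pointwise. This gives the main result.

**Theorem 4.2** *Let $F(x)=\mathcal Ax^2+Bx+c$, and suppose that $\nabla F(x)\in P_0\cap Q_0$ for every $x\ge0$. This holds, in particular, if all these matrices are row sufficient. Then:*

(a) *For every $c$, the solution set is nonempty and compact if and only if the QCP is strictly feasible. In that case it is contractible.*

(b) *For all $c$ outside a semialgebraic set of dimension at most $n-1$, feasibility implies solvability.*

*Proof* By (2), the set $\mathbb M:=\{\nabla F(x):x\ge0\}$ is a polyhedron, so (a) follows from Theorem 4.1. The strictly feasible vectors $c$ form an open semialgebraic set $U$, and every feasible $c$ lies in its closure $\overline U$. Since $\dim(\overline U\setminus U)<n$ [23], part (b) follows. □

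Theorem 4.2 and Corollary 4.1 give a theorem of the alternative for arbitrary quadratic data. Every strictly feasible QCP has a nonempty, compact and contractible solution set, or else there are $x\ge0$ and $u$ with

$$\operatorname{pos}(u)=\operatorname{neg}\big(\nabla F(x)^\top u\big)\ne\emptyset.$$

Thus a strictly feasible QCP can lack a solution only if an obstruction occurs at a finite point.

Theorem 4.1 also applies beyond polynomials. Let $D$ be a nonnegative diagonal matrix. An obstruction vector of $M+D$ is one of $M$, so $M\in P_0\cap Q_0$ implies $M+D\in P_0\cap Q_0$. The theorem therefore covers every mapping $F(x)=Mx+(\psi_1(x_1),\dots,\psi_n(x_n))^\top$ with $M\in P_0\cap Q_0$ and nondecreasing, continuously differentiable $\psi_i$.

### 4.3 Examples

**Example 4.1** Let

$$F(x)=\big(x_2+x_2^2+c_1,\ \ x_3-x_1-x_1^2+c_2,\ \ -x_2+c_3\big)^\top,\qquad \nabla F(x)=\begin{bmatrix}0&1+2x_2&0\\-1-2x_1&0&1\\0&-1&0\end{bmatrix}.$$

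For $x\ge0$, a positive scaling of the first row makes the Jacobian skew-symmetric. So the Jacobian is row sufficient, and Theorem 4.2 applies. The solution set is nonempty and compact if and only if

$$c_3>0\quad\text{and}\quad c_1+c_3+c_3^2>0.$$

The tensor is not $R_0$, since $\mathcal Ae_3^2=0$. It is not copositive, since $x^\top\mathcal Ax^2=x_1x_2(x_2-x_1)$. Thus the existence results of [14] do not apply. Moreover, $F$ is not a Z-function, and all its Jacobians are singular. At $x=(t,1,0)^\top$, the three products $x_i(F_i(x)-F_i(0))$ are $2t$, $-t-t^2$ and $0$. Letting $t\to\infty$ shows that $F$ is neither monotone nor $P_*(\kappa)$ for any $\kappa$.

The next example shows the limits of Theorems 4.1 and 4.2.

**Example 4.2** Let $n=2$ and $F_2(x)=x_2+1$, so that every solution has $x_2=0$. In each case below, $F_1(x_1,0)<0$ for all $x_1$, while $F(1,2)>0$. Thus the problem is strictly feasible and has no solution.

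(i) Let $F_1(x)=x_1x_2^2-1$. The Jacobian has positive principal minors when $x_2>0$, and it equals $\operatorname{diag}(0,1)$ when $x_2=0$. It is therefore row sufficient on the whole orthant. *Theorem 4.2 is false in degree three.*

(ii) Let $F_1(x)=x_1x_2-1$. This mapping is quadratic. Its Jacobians are in $P_0$ on the orthant and have positive principal minors in its interior. However, $(-2,1)^\top$ is an obstruction vector of $\nabla F(e_1)$. *The $Q_0$ hypothesis cannot be dropped on the boundary of the orthant.*

(iii) Let $F_1(x)=x_2\exp(x_1)-\exp(-x_1)$. On the orthant, the Jacobians lie in

$$\left\{\begin{bmatrix}a&b\\0&1\end{bmatrix}:\ a,b>0,\ ab\ge1\right\},$$

a closed convex set of matrices with positive principal minors. *The polyhedron in Theorem 4.1 cannot be replaced by a closed convex set.*

**Example 4.3** (*Megiddo* [24]) Let $F(x)=(2x_1x_2-2x_2+1,\ -(x_1-1)^2)^\top$. Its Jacobians on the orthant are positive semidefinite. The feasible set is $\{x\ge0:x_1=1\}$, and $x^\top F(x)=1$ on it. Hence strict feasibility cannot be replaced by feasibility in Theorem 4.2(a).

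## 5 A Frank–Wolfe-Type Theorem Without the $R_0$ Condition

For QCPs that are feasible but not strictly feasible, one can consider the gap program of [14]:

$$\inf\ \theta(x):=x^\top F(x)\quad\text{s.t.}\quad x\in X:=\{x\ge0:F(x)\ge0\}. \tag{10}$$

Attainment is proved in [14, Proposition 3.1] for $R_0$ tensors. It is then applied to *co-semidefinite pairs* $(\mathcal A,B)$, that is, pairs for which $\nabla F(x)$ is positive semidefinite for all $x\ge0$. For these pairs, the $R_0$ condition is unnecessary. The proof uses least-norm points and the deletion of constraints, devices familiar from extensions of the Frank–Wolfe theorem [25].

**Theorem 5.1** *Let $F$ be quadratic, with $\nabla F(x)$ positive semidefinite for all $x\ge0$. If $X\ne\emptyset$, then (10) has an optimal solution.*

*Proof* Assume that the theorem holds in all smaller dimensions. Let $\theta_*\ge0$ be the infimum, and let $x^k$ be a point of least norm in $\{x\in X:\theta(x)\le\theta_*+1/k\}$. If a subsequence is bounded, we are done. Otherwise, we may assume that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d\ge0$.

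For $y\ge0$, monotonicity gives

$$(x^k)^\top F(y)\le\theta(x^k)+\theta(y)-y^\top F(x^k)\le\theta(x^k)+\theta(y).$$

Hence $g(y):=d^\top F(y)\le0$ on $\mathbb R^n_+$. For $y\ge0$, the polynomial $t\mapsto g(y+td)$ is nondecreasing and bounded above on $\mathbb R_+$, so it is constant. Thus $d^\top\nabla F(y)d=0$, and positive semidefiniteness yields

$$\nabla F(y)d=-\nabla F(y)^\top d=-\nabla g(y).$$

This identity and the invariance of $g$ along $d$ are polynomial identities, so they hold on all of $\mathbb R^n$. Integration gives

$$F(y+td)=F(y)-t\nabla g(y)\qquad(y\in\mathbb R^n,\ t\in\mathbb R).$$

In particular, $\nabla F(td)=B-t\nabla^2g$ is positive semidefinite for all $t\ge0$. Therefore $g$ is concave.

Let $G:=\{y\ge0:g(y)=0\}$. Since $g\ge0$ on $X$, we have $X\subseteq G$, and $G$ is the set of maximizers of $g$ over $\mathbb R^n_+$. The gradient of a concave quadratic is constant on such a set; denote its value by $-p$. The optimality conditions give $p\ge0$ and $p^\top y=0$ on $G$. As $x^k\in G$, we also have $p^\top d=0$. Consequently,

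$$F(y+td)=F(y)+tp,\qquad \theta(y+td)=\theta(y)\qquad(y\in G,\ t\in\mathbb R). \tag{11}$$

Suppose that $p=0$. For large $k$, the point $x^k-d$ is then feasible, has the same objective value as $x^k$, and has smaller norm. This is impossible. Thus $\alpha:=\operatorname{pos}(p)$ is nonempty, and $\alpha\ne[n]$ because $d_\alpha=0$.

Consider the smaller QCP obtained by setting $x_\alpha=0$ and deleting the rows indexed by $\alpha$. Its Jacobians are positive semidefinite, its feasible set contains $X$, and its gap function is $\theta$. By induction, it has a minimizer $y$, and $\theta(y)\le\theta_*$. Since $d_\alpha=0$, we have $g(y)\ge0$, so $y\in G$. By (11), for large $t$ the point $y+td$ lies in $X$ and has objective value $\theta(y)$. It solves (10). □

Thus a feasible monotone QCP is solvable exactly when the infimum in (10) is zero. By [14, Proposition 3.2], a minimizer of (10) that satisfies the Karush–Kuhn–Tucker conditions solves such a QCP. The existence theorem of [14, Sect. 3.1] therefore remains true with its $R_0$ assumption deleted.

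## 6 Conclusions

A QCP whose Jacobians on the nonnegative orthant are all $P_0\cap Q_0$ matrices has a nonempty compact solution set exactly when it is strictly feasible. The reason is that the Jacobians of a quadratic mapping form a polyhedron, so a pointwise sign condition produces directions of deformation that are valid on the whole orthant. Cubic mappings lack this structure, and the conclusion fails for them.

Two questions are left open. For feasible problems that are not strictly feasible, we have treated only the monotone case. We also do not know whether strict feasibility implies existence for a QCP whose Jacobians are all in $Q_0$ but not necessarily in $P_0$.
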